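# The round complexity of optimizer-agnostic Riemannian federated learning with partial participation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection-based federated learning on compact manifolds lets each client run any optimizer it likes. We determine how much this freedom can achieve. Consider $n$ clients, of which $k$ take part in each round, and suppose that each client gradient differs from the global gradient by a $\delta$-Lipschitz field of norm at most $\sigma$. On high-dimensional Stiefel manifolds with a fixed number of columns, and for small $\varepsilon$, finding an $\varepsilon$-stationary point takes

$$\Theta\left(\frac{\delta\sigma}{\varepsilon^2}\left(1+\frac{\min\{\sqrt n,\ \sigma/\varepsilon\}}{k}\right)\right)$$

rounds. The lower bound makes no structural assumption on the algorithm: clients know their whole objectives, compute without limit, keep state, and may send exponentially long messages. Neither the smoothness nor the initial gap of the global objective enters the answer. The disappearance of the gap is an effect of compactness: in Euclidean space we prove, for the same unrestricted protocols, that it cannot be removed.

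*Keywords:* federated learning, Riemannian optimization, communication complexity, lower bounds

## 1. Introduction

### 1.1. Motivation

In federated learning, a server minimizes an average of objectives held by clients, and only some of the clients take part in each round. Pautrel, Bouchard, Ginolhac and Mian [1] study this problem on compact submanifolds. Their aggregation rules, RFedProj and RFedRL, use only the models that clients return, so they can be combined with any local optimizer. For local stochastic gradient descent they bound the mean squared gradient after $R$ rounds by $O(R^{-1/2})$, with a term that couples heterogeneity and participation. Other optimizers are left open. They also suggest, from experiments, that the geometry protects against client drift.

This raises a question that no analysis of a single method can answer. If the clients may do anything at all, how many rounds do heterogeneity and partial participation cost, and does compactness change that cost?

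The usual lower bounds restrict how a client accesses its objective. An arbitrary local optimizer obeys no such restriction. It may minimize globally, or search its objective for structure and report what it finds. On a compact manifold this is a real advantage, because the global minimizer of one client is nearly optimal for all of them. We show that it is the only advantage over variance-reduced proximal methods.

### 1.2. Related work

Projection-based federated methods are analyzed in [2] under full participation, and in [1, 3] under partial participation. In Euclidean space, variance reduction combined with local solves replaces the smoothness constant by the second-order heterogeneity $\delta$ [4, 5, 6, 7]. The resulting round counts are proportional to $\delta\Delta$, where $\Delta$ is the initial gap. Our upper bound adapts these methods.

Patel et al. [5] prove nonconvex lower bounds, with full and partial participation, for distributed zero-respecting algorithms. Recent lower bounds under Hessian similarity concern zero-respecting methods on strongly convex problems [8], or one particular method [9]. Oracle lower bounds for stationary points are proved in [10, 11]. Peng, Tang and Jia [12] obtain the factor $\sqrt n$ for individually smooth finite sums by spreading each hidden direction over many components, an idea that we also use. None of these bounds covers clients that read their whole objectives and send arbitrary messages.

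Arjevani and Shamir [13] prove an assumption-free bound for one round of convex optimization, and ask for such bounds over many rounds. We obtain them for nonconvex objectives. The closest work in communication complexity concerns pointer chasing [14], the gap-$\ell_\infty$ problem [15] and exact local search [16]. We borrow the path-of-hybrids argument of [15], the gated chain of [10], and the device of [17] in which a flow reverses outside a tube.

### 1.3. Contributions

Table 1: Lower bounds for distributed and finite-sum optimization.

| Work | Setting | Algorithms covered |
|---|---|---|
| [13] | Convex, Euclidean | Span-restricted; arbitrary for one round |
| [5] | Nonconvex, Euclidean | Zero-respecting |
| [12] | Nonconvex, Euclidean | One component gradient per query |
| This paper | Nonconvex, Stiefel and Euclidean | Arbitrary, with bounded messages |

- **An optimizer-agnostic lower bound.** Theorem 4.3 holds for every client optimizer, aggregation rule, drift correction and client selection rule. To our knowledge it is the first tight round lower bound for nonconvex federated learning with partial participation that leaves local computation unrestricted.
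- **The cost of partial participation.** With the matching upper bound (Theorem 4.4), the optimal squared gradient after $R$ rounds is of order
$$\frac{\delta\sigma}{R}+\min\left\{\frac{\delta\sigma\sqrt n}{kR},\ \Big(\frac{\delta\sigma^2}{kR}\Big)^{2/3}\right\}$$
in the range covered by the theorems. More participants stop helping at $k\asymp\min\{\sqrt n,\sigma/\varepsilon\}$.
- **The effect of compactness.** On the manifold, $\sigma$ takes the place of $\Delta$. In Euclidean space no protocol achieves this (Corollary 4.5), so the rates of [5, 7] are optimal among unrestricted protocols in the stated range.

## 2. Riemannian geometry background

*Manifold and gradient.* Let $\mathcal M\subset\mathbb R^{d\times p}$ be a compact connected smooth submanifold with the Frobenius metric. We write $P_x$ for the orthogonal projector onto $T_x\mathcal M$, and regard Riemannian gradients as ambient vectors.

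*Diameter and distortion.* Let $D\ge1$ bound the geodesic diameter, and let $\kappa\geq 1$ bound the ratio of geodesic to Euclidean distance. If $\operatorname{grad}h$ is $\delta$-Lipschitz, then integrating $\operatorname{grad}h-\operatorname{grad}h(x)$ along a shortest geodesic gives

$$|h(y)-h(x)-\langle\operatorname{grad}h(x),y-x\rangle|\le\tfrac12\kappa^2\delta\|y-x\|^2. \tag{1}$$

*The Stiefel manifold.* On $\mathrm{St}(d,p)=\{X:X^\top X=I_p\}$ we have $P_X(\xi)=\xi-X\operatorname{sym}(X^\top\xi)$. For $d\ge2p$, any two points lie in a copy of $\mathrm{St}(2p,p)$. Hence $D$ and $\kappa$ can be taken to depend only on $p$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3. Riemannian federated learning framework

### 3.1. Problem formulation

Client $i\in[n]$ holds a $C^1$ function $f_i$ on $\mathcal M$, and $F=\frac1n\sum_if_i$. A protocol *reaches accuracy $\varepsilon$* on a class of problems if its output satisfies $\mathbb E\|\operatorname{grad}F(\hat x)\|^2\le\varepsilon^2$ on every problem in the class.

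### 3.2. Federated training protocol

In each round of a *$(k,b)$-protocol*, the server selects at most $k$ clients. Each of them returns $b$ bits, computed in any way from its entire objective and the transcript of all earlier rounds. The selections and the final output are arbitrary functions of the transcript. All parties may use shared and private randomness.

The downlink is thus unlimited, and client state is allowed. With models sent in finite precision, this includes RFedProj and RFedRL with any local optimizer. The averaged criterion of [1] corresponds to returning a uniformly random iterate.

### 3.3. Algorithm

The upper bound uses a recursive gradient estimator with proximal local solves, as in [6, 7], preceded by one global local solve.

**Algorithm 1.** The parameters are $\eta>0$ and an integer $I$. Put $\lambda=4\kappa^2\delta$, $N_0=\min\{n,\lceil\sigma^2/\eta^2\rceil\}$ and $Q=\lceil\sqrt{N_0}\rceil$.

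1. Client 1 returns $x_0$ with $f_1(x_0)\le\min f_1+\sigma D$.
2. For $t=0,\dots,I-1$:
   - If $Q$ divides $t$, let $G_t$ be the mean of $\operatorname{grad}f_j(x_t)$ over $N_0$ independent uniform clients, or over all clients if $N_0=n$.
   - Otherwise, let $G_t$ be $G_{t-1}$ plus the mean of $\operatorname{grad}f_j(x_t)-\operatorname{grad}f_j(x_{t-1})$ over $Q$ fresh independent uniform clients.
   - Any one client $i$ forms
   $$m_t(y)=f_i(y)+\langle G_t-\operatorname{grad}f_i(x_t),y-x_t\rangle+\lambda\|y-x_t\|^2,$$
   and returns $x_{t+1}\in\mathcal M$ with $m_t(x_{t+1})\le m_t(x_t)+\eta^2/\lambda$ and $\|\operatorname{grad}m_t(x_{t+1})\|\le\eta$.
3. Return a uniformly random element of $x_1,\dots,x_I$.

Batches of more than $k$ clients are spread over several rounds. Only step 1 needs global optimization.

## 4. Complexity analysis

### 4.1. Assumptions

Let $0<\sigma\le\delta\le\ell$.

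**Assumption 4.1** (Smoothness)**.** Each $\operatorname{grad}f_i$ is $\ell$-Lipschitz.

**Assumption 4.2** (Heterogeneity)**.** Each field $\operatorname{grad}(f_i-F)$ is $\delta$-Lipschitz and has norm at most $\sigma$ everywhere.

The norm bound is stronger than the mean-square bound in [1]. The lower bound therefore also holds under the mean-square condition, while the upper bound uses the uniform one.

### 4.2. Main result

Put
$$\mathcal R=\frac{\delta\sigma}{\varepsilon^2}\left(1+\frac{\min\{\sqrt n,\sigma/\varepsilon\}}k\right).$$

**Theorem 4.3** (Lower bound)**.** *Let $n\ge16$, $1\le k\le n$, $\varepsilon\le c\sigma^2/\delta$, and*
$$d\ge\max\{2p,\ C(\delta/\varepsilon)^6\log(nb)\}.$$
*Every $(k,b)$-protocol that reaches accuracy $\varepsilon$ on $\mathrm{St}(d,p)$ under Assumptions 4.1 and 4.2 uses at least $c\mathcal R$ rounds.*

**Theorem 4.4** (Upper bound)**.** *Let $\varepsilon\le\sigma$. On any $\mathcal M$, under Assumptions 4.1 and 4.2, Algorithm 1 with suitable $\eta$ and $I$ reaches accuracy $\varepsilon$ in at most $C\kappa^2D\,\mathcal R$ rounds. On $\mathrm{St}(d,p)$ with $d\geq 2p$, messages of $O_p(d\log(d\ell/\varepsilon))$ bits suffice.*

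The round complexity is therefore $\Theta_p(\mathcal R)$ for every message length from about the size of one model up to $\exp(c\,d(\varepsilon/\delta)^6)/n$.

**Corollary 4.5** (Euclidean space)**.** *On $\mathbb R^d$, impose Assumptions 4.1 and 4.2 and $F(0)-\inf F\le\Delta$. Let $n\ge16$, $\Delta\ge\sigma^2/\delta$ and $\varepsilon\le c\sigma^3/(\delta\Delta)$. If $d\ge\operatorname{poly}(\delta\Delta/\varepsilon^2)\log(nb)$, every $(k,b)$-protocol that reaches accuracy $\varepsilon$ uses at least $c(\Delta/\sigma)\mathcal R$ rounds.*

### 4.3. Proof outline

The lower bound has four steps, proved in Sections S2–S5 of the Supplementary material. Theorem 4.4 is proved in Section S6. In the constructions, the unit of curvature is $\delta=1$.

#### 4.3.1. Chains with decoys

Fix a multiple $N$ of 8 with $\sqrt N\varepsilon\le\sigma$, and a power of two $q\ge N$. Let $\Sigma\subset\mathbb F_q^N$ be a Reed–Solomon code of dimension $N/2$, and put $M=|\Sigma|=q^{N/2}$. We call $u\in\Sigma$ a *symbol* and its coordinates $u[\beta]$ its *shares*. Distinct symbols agree in fewer than $N/2$ shares. Any $N/2$ shares of a uniform symbol are independent and uniform. A *word* is a finite sequence of symbols.

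**Definition 4.6.** A *chain* of length $T$, energy $E$ and scale $S$ consists of functions on a Euclidean space: a public function $P$, and *atoms* $\varphi_{v,\beta,a}$. The atoms are indexed by words $v$ with $|v|\le T$, by $\beta\in[N]$ and by $a\in\mathbb F_q$, and they do not depend on $a$ when $|v|=T$. For $\theta\in\Sigma^T$, with $\theta_{T+1}$ arbitrary, put

$$g_\theta=P+\sum_{j=0}^T\frac1N\sum_{\beta=1}^N\varphi_{\theta_{\le j},\,\beta,\,\theta_{j+1}[\beta]}.$$

A *mixture* is a sum $\sum_vc_v\varphi_{v,\beta,a(v)}$ over all words, with $\beta$ fixed, $a(\cdot)$ arbitrary and $|c_v|\le1$. We require:

- **(a)** Every mixture is bounded by $C\sigma S$, and its gradient is $C$-Lipschitz and bounded by $C\sigma$.
- **(b)** $\nabla P$ is $C$-Lipschitz, $P(0)=0$, $-CE\le P(x)\le C(S^2+\|x\|^2)$, and $\langle\nabla P(x),x\rangle\ge\|x\|^2-CS^2$.
- **(c)** $|g_\theta-P|\le CE$. The sets $\{g_\theta<-E\}$ are disjoint for distinct $\theta$. If $\|\nabla g_\theta(x)\|\le c\varepsilon$, then $g_\theta(x)\le-2E$.

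By (c), a nearly stationary point reveals $\theta$. By (a), a client can carry a decoy for every wrong word and still satisfy the assumptions.

**Lemma 4.7** (Base chain)**.** *There is a chain of length $\Theta(\sigma^2/(N\varepsilon^2))$, energy $\Theta(\sigma^2/\sqrt N)$ and scale $\sigma$.*

#### 4.3.2. Lengthening a chain in a bounded region

Adding links to the base chain would increase both its heterogeneity and its diameter. Instead, we run it repeatedly in the same coordinates, under the control of a clock.

**Lemma 4.8** (Amplification)**.** *Suppose there is a chain of length $T$, energy $E\le C\sigma^2$ and scale $\sigma$. Let $S\ge\sigma$ satisfy $\varepsilon S\le CE$, and put $J=\lceil\sigma S/E\rceil$. Then there is a chain of length $JT$, energy $\Theta(\sigma S)$ and scale $S$.*

We apply this lemma only twice, so all constants remain absolute. The first application has $S=\sigma$ and gives energy $\Theta(\sigma^2)$. The second gives, for every $S\in[\sigma,\sigma^2/\varepsilon]$, a chain of scale $S$ with

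$$T=\Theta\big(\sigma S/(\sqrt N\varepsilon^2)\big),\qquad E=\Theta(\sigma S). \tag{2}$$

#### 4.3.3. Transfer to the Stiefel manifold

A function on a closed manifold has critical points other than its minimum. These must be hidden too.

**Lemma 4.9** (Transfer)**.** *Let $\sigma\le1$. A chain of scale $1$ and energy $O(\sigma)$ in dimension less than $d$ yields a public function and atoms on $\mathrm{St}(d,p)$ with the following properties. The public function and all mixtures have $C$-Lipschitz gradients. Mixtures have gradients bounded by $C\sigma$. The sets $\{\|\operatorname{grad}g_\theta\|\le c\varepsilon\}$ are disjoint for distinct $\theta$.*

#### 4.3.4. Hiding the chain from unrestricted clients

Form $n'=N\lfloor n/(2N)\rfloor$ disjoint pairs of clients, where $2N\le n$. Assign each index $\beta\in[N]$ to equally many pairs. Fix an integer $K\ge1$.

For every word $v$, each paired client holds an *entry* $(a,\nu)\in\mathbb F_q\times\{0,\dots,K\}$. All entries $(a,0)$ are identified with a single entry $0$. Draw $\theta\in\Sigma^{T+1}$ uniformly, and fill the tables independently over pairs and words:

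- At $v=\theta_{\le j}$, the first client of the pair holds $(\theta_{j+1}[\beta],K)$ and the second holds $0$. We call these words *planted*.
- At any other word, draw a uniform *mask* $(a,\nu)\in\mathbb F_q\times\{0,\dots,K-1\}$ and fair bits $\omega,\omega'$. The two clients hold $(a,\nu+\omega)$ and $(a,\nu+\omega')$.

The two clients will use their entries with opposite signs. The bits prevent the decoys from cancelling exactly, which would let linear sketches recover $\theta$.

**Lemma 4.10** (Speed limit)**.** *If $M\ge(CnKTb)^{24}$, a $(k,b)$-protocol with at most $(T-1)\lceil N/(8k)\rceil$ rounds guesses $\theta_T$ with probability at most $1/10$.*

**Proof of Theorem 4.3.** Take the chain (2) with $S=1$ and apply Lemma 4.9. Put $\alpha=n'/n\ge1/4$. A paired client with entries $(a_v,\nu_v)$ receives

$$f_i=\alpha P\pm\sum_v\frac{\nu_v}K\,\varphi_{v,\beta,a_v},$$

with the plus sign for the first client and the minus sign for the second. Unpaired clients receive $\alpha P$. The assumptions hold with $(C\sigma,C,C)$ in place of $(\sigma,\delta,\ell)$.

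The difference $F-\alpha g_\theta$ is $\alpha/K$ times an average of mixtures. For $K=\lceil C\sigma/\varepsilon\rceil$, any point with $\|\operatorname{grad}F\|\le c\varepsilon$ therefore determines $\theta_{\le T}$. By Lemma 4.10, within $(T-1)\lceil N/(8k)\rceil$ rounds we have $\mathbb E\|\operatorname{grad}F(\hat x)\|^2\ge0.9c^2\varepsilon^2$ on some instance. Since $T\ge c/\varepsilon\ge2$, this number of rounds is at least

$$c\,\frac{\sigma}{\varepsilon^2}\max\Big\{\frac1{\sqrt N},\frac{\sqrt N}k\Big\}.$$

Take the better of $N=8$ and the largest admissible $N\asymp\min\{n,\sigma^2/\varepsilon^2\}$. For general parameters, run the construction with $(\sigma/\delta,\,C\varepsilon/\delta)$ and multiply all functions by $c\delta$.

It remains to count dimensions, in normalized units. The least admissible $q$ gives $\log M\le C(N\log N+\log(nb/\varepsilon))$. The construction uses $O(1/(N\varepsilon^2))$ registers, each of dimension $O(NT\log M)$ (Section S1), and $O(1/\varepsilon)$ clock coordinates. The total is at most $C\varepsilon^{-6}\log(nb)$. ∎

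**Proof of Corollary 4.5.** Use (2) with $S=\Delta/\sigma$ and omit Lemma 4.9. Add to $P$ the squared norm of any unused coordinates. Properties (a) and (b) give $F(0)-\inf F\le C\sigma S$, which is at most $\Delta$ after the final rescaling. The rest of the argument is unchanged. ∎

## 5. Conclusion

On high-dimensional Stiefel manifolds, heterogeneity and participation determine the number of rounds. Unrestricted local optimization removes the dependence on smoothness and on the initial gap, and gives no further improvement. The result is a worst-case statement and does not by itself explain the experiments of [1]. We leave open the sharp dependence on $p$, the range $\sigma^2/\delta\ll\varepsilon\ll\sigma$, and the complexity in low dimension.

## Supplementary material

### S1. Keys and registers

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $\chi'<0$ on $(1,2)$. The *gate* $A(r)=\chi(r-2)$ equals $1$ for $r\le3$ and $0$ for $r\ge4$.

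Let $T$ be the final chain length. Choose unit vectors $w_{v,a}$, for $|v|<T$ and $a\in\mathbb F_q$, with pairwise inner products at most $1/8$. Normalized random sign vectors of dimension $CT\log M$ suffice, by Hoeffding's inequality. The *key* of the word $vu$ is the unit vector

$$e_{vu}=N^{-1/2}(w_{v,u[1]},\dots,w_{v,u[N]}).$$

Distinct keys have inner product at most $5/8$.

A *register* is a variable $y$ in the space of the keys. Let $\bar y=\varsigma(\|y\|)\,y/\|y\|$, where $\varsigma$ is smooth, nondecreasing, the identity on $[0,2]$, and eventually equal to $3$. Define the *residual*

$$r_v(y)=32\|\bar y-e_v\|^2\le\bar r:=512.$$

The closed sets $\{r_v\le4\}$ are pairwise disjoint. The residual splits into shares:

$$r_{vu}=\frac1N\sum_\beta r_{v,\beta,u[\beta]},\qquad r_{v,\beta,a}(y)=32\big(\|\bar y\|^2+1-2\sqrt N\langle\bar y_\beta,w_{v,a}\rangle\big). \tag{3}$$

Here $\bar y_\beta$ is block $\beta$ of $\bar y$. Together with their first two derivatives, $r_v$ is bounded by $C$ and $r_{v,\beta,a}$ by $C\sqrt N$.

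**Lemma S1.** *Let $\Theta$ be $C^1$ and nondecreasing. Suppose the gradient of $(\|y\|-\frac32s)_+^2+\Theta(r_v(y/s))$ at $y$ has norm at most $\zeta<s$. Then, with $r=r_v(y/s)$,*
$$(\|y\|-\tfrac32s)_+\le\zeta/2\qquad\text{and}\qquad\Theta'(r)\sqrt r\le\zeta s.$$

*Proof.* The residual is radially nondecreasing where $\|y\|\ge s$. This gives the first bound, and hence $\|y\|<2s$. In that ball the residual equals $32\|y/s-e_v\|^2$, so its gradient has norm $\sqrt{128r}/s$. The gradients of the two summands have nonnegative inner product, because $\langle y,y-se_v\rangle\ge0$ when $\|y\|\ge s$. The second bound follows. ∎

### S2. Proof of Lemma 4.7

Take $\lceil\sigma^2/(N\varepsilon^2)\rceil$ scales $s_j$ equal to $\sqrt N\varepsilon$. Then append scales by doubling until the last one, $s_T$, lies in $[\sigma,2\sigma)$. Thus $\sum_js_j^2\asymp\sigma^2$, and $T$ has the stated order.

Use registers $y_1,\dots,y_T$. Put $r_0=0$, $r_j=r_{\theta_{\le j}}(y_j/s_j)$ and $E=\bar rN^{-1/2}\sum_js_j^2$. Define

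$$P=\sum_j(\|y_j\|-\tfrac32s_j)_+^2,\qquad g_\theta=P+\frac1{\sqrt N}\sum_{j=1}^Ts_j^2A(r_{j-1})(r_j-\bar r)-3EA(r_T).$$

Splitting $r_j$ by (3) in the $j$-th summand gives the atoms for words of length $j-1$. The last term gives those for words of length $T$.

For (a), note that distinct words of equal length have disjoint gates. The part of a mixture that comes from length $j-1$ therefore has value, gradient and Hessian bounded by $Cs_j^2$, $Cs_j$ and $C$. It involves only $y_{j-1}$ and $y_j$. The terminal part obeys the same bounds with $s_T$. Summing separately over even and odd $j$ proves (a). Property (b) follows from $2x(x-a)_+\ge x^2-a^2$ for $x,a\geq0$.

For (c), the middle term of $g_\theta$ lies in $[-E,0]$. So $|g_\theta-P|\le4E$, and $g_\theta<-E$ forces $r_T<4$, which determines $\theta$.

Now suppose $\|\nabla g_\theta\|\le\varepsilon/2$. The function is nondecreasing in every $r_j$. If $r_{j-1}\le3$, then $\partial g_\theta/\partial r_j\ge s_j^2/\sqrt N\ge\varepsilon s_j$, and Lemma S1 gives $r_j\le1/4$. By induction this holds for all $j$. Hence $P=0$ and $g_\theta\le-3E$. ∎

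### S3. Proof of Lemma 4.8

Note that $JE\asymp\sigma S$. The new variables are $(z,Sy_0,Sy_1,S\xi)$, where $z$ is the variable of the given chain, $y_0,y_1$ are registers, and $\xi$ will encode a clock $t$.

**Step 1: the schedule.** Cut $\theta\in\Sigma^{JT}$ into $J$ pieces of length $T$. Let $g_i(z)$ be the function of the given chain for the $i$-th piece. Put $r_0=0$, $r_i=r_{\theta_{\le iT}}(y_{i\bmod2})$, and

$$\Gamma_i=g_i-P-CE+E\,\chi(2g_i/E+5)\,(r_i-\bar r).$$

The constant is chosen so that $\Gamma_i\le0$; also $|\Gamma_i|=O(E)$.

Let $\operatorname{sat}$ be smooth and nondecreasing, with $\operatorname{sat}(r)=r$ for $r\le2$ and $\operatorname{sat}(r)=3$ for $r\ge4$. *Phase* $i\in[J]$ consists of the times $t=4i+\tau$ with $\tau\in[0,4]$. In this phase set

$$m=\begin{cases}r_{i-1}+(1-\chi(\tau))\operatorname{sat}(r_i),&\tau\le3,\\ \chi(\tau-2)\,r_{i-1}+r_i,&\tau>3,\end{cases}$$

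$$U=(1-\chi(\tau+1))\,\chi(\tau-1)\,A(r_{i-1})\,\Gamma_i.$$

Set $m=0$ for $t\le4$ and $m=r_J$ for $t\ge4J+4$, with $U=0$ in both ranges. The function $W=\chi(m)$ is smooth, since both formulas give $W=\chi(r_{i-1}+r_i)$ for $\tau\in[2,3]$. In words, a phase switches on the given chain, starts to require the new key, switches the chain off, and releases the old key.

Choose a constant $\Lambda\ge1$ with $|\partial_tU|\le\Lambda E/10$. Let $t_*=C_2J$, where $C_2\ge8$ is fixed in Step 6, and let $L=t_*+2$. Choose a smooth function $H$ such that:

- $H(t)=2\Lambda Et$ for $t\le t_*$, and $H'\le2\Lambda E$ everywhere;
- $H$ is nondecreasing up to $t_*+1$, nonincreasing afterwards, and zero from $L$ on;
- $|H|,|H'|,|H''|\le CJE$ on $[-2,\infty)$.

Put $\Phi=U-H(t)W$.

**Step 2: folding the clock.** Let $\psi(s)=\exp(-1/s-1/(3-s))$ on $(0,3)$, and $\psi=0$ elsewhere. Let $\varrho$ be smooth, with $\varrho(t)=t$ for $t\le1$, $\varrho'>0$ for $t<3$, and $\varrho=2$ for $t\ge3$. For orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots$, define

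$$\gamma(t)=\varrho(t)\frac{\sum_{j\ge0}\psi(t-j)\mathbf e_j}{\|\sum_{j\ge0}\psi(t-j)\mathbf e_j\|}\quad(t>0),\qquad\gamma(t)=t\mathbf e_0\quad(t\le1).$$

For $t>1$, two consecutive coordinates are positive, and their ratio has positive derivative because $(\log\psi)''<0$. So $\gamma$ is an injective immersion. Its norm is nondecreasing for $t\ge0$.

For $t\ge3$, $\gamma(t+1)$ is the coordinate shift of $\gamma(t)$. Points whose parameters differ by at least $3$ are at distance at least $1$. Compactness therefore gives an absolute $\rho_0\in(0,1)$ such that $\gamma$ has a tubular neighborhood of radius $5\rho_0$. On it, the nearest-point parameter $t(\xi)$ and the squared distance $\rho(\xi)^2$ have uniformly bounded first and second derivatives.

Let a dot denote differentiation in the direction $\gamma'(t(\xi))$. After decreasing $\rho_0$ if necessary,

$$\dot t\in[\tfrac12,2],\qquad(\rho^2)^{\cdot}=0,\qquad(\|\xi\|^2)^{\cdot}=2\langle\gamma,\gamma'\rangle. \tag{4}$$

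We restrict $\xi$ to the first $\lceil L\rceil+6$ coordinates. With $u=\rho/\rho_0$, define

$$B(\xi)=\|\xi\|^2-\mathbf 1_{t>0}\,\chi(u-1)\,\chi(t-L+1)\,(\|\xi\|^2-\rho^2),$$

$$P^{\rm new}=P(z)+S^2\sum_{j=0,1}(\|y_j\|-\tfrac32)_+^2+C_0S^2B(\xi)+\Lambda Et\,\chi(u-2)\chi(-t)\chi(t-L),$$

$$g^{\rm new}_\theta=P^{\rm new}+\chi(u)\chi(-t)\,\Phi.$$

Terms with a cutoff in $u$ are extended by zero outside the tube. The constant $C_0\ge1$ is chosen after $C_2$.

Near $t=0$ we have $\|\xi\|^2-\rho^2=t^2$, so $\nabla B$ is Lipschitz. Also $0\le B\le\|\xi\|^2$, and the last two terms of $P^{\rm new}$ reduce to $C_0S^2\|\xi\|^2$ outside a ball of constant radius. Property (b) follows.

**Step 3: the atoms.** We split $\Phi$ into atoms, and then multiply each by $\chi(u)\chi(-t)$.

In $U$, expand $g_i-P$ into the atoms of the given chain. The atom with word $v'$ is assigned to the word $\theta_{\le(i-1)T}\,v'$. The constant in $\Gamma_i$ is assigned to $\theta_{\le(i-1)T}$. At any point, at most one phase is active, and at most one word of length $(i-1)T$ has an open gate. These terms thus contribute to a mixture one old mixture plus a constant of size $O(E)$, multiplied by cutoffs of scale $S$.

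The last term of $\Gamma_i$ is assigned to $\theta_{\le iT}$. For distinct words these terms have disjoint supports: the gate determines the first $(i-1)T$ symbols, and (c) determines the last $T$. Since $g_i\ge-CE$ has a Lipschitz gradient, $\|\nabla g_i\|^2\le CE$ wherever $g_i\le0$. So $E\chi(2g_i/E+5)$ has a $C$-Lipschitz gradient of norm at most $C\sqrt E$.

For $W$, put $W^-=\chi(r_{i-1}+3(1-\chi(\tau)))$ in phase $i$. Then $W^-$ vanishes if $r_{i-1}\ge2$ or $\tau\ge2$, while $W-W^-$ vanishes if $r_i\ge4$ or $\tau\le1$. Let $W_i$ equal $W-W^-$ in phase $i$ and $W^-$ in phase $i+1$. Put $W_0=1$ before the first phase and $W_J=\chi(r_J)$ after the last. Let $W_i=0$ at all other times. These functions are smooth and sum to $W$. Assign $-HW_i$ to $\theta_{\le iT}$. Over all words, at most two such terms are nonzero at any point.

The contributions from $U$ have size $O(\sigma^2)$, and those from $HW$ have size $O(\sigma S)$. Each derivative of a cutoff costs a factor $1/S\le1/\sigma$. The product rule now gives (a), and also $|g_\theta^{\rm new}-P^{\rm new}|\le C\sigma S$.

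**Step 4: stationary points lie near the curve.** Suppose $\|\nabla g^{\rm new}_\theta\|\le c'\varepsilon$, where $c'$ is chosen last. The gradient in $(y_0,y_1,\xi)$ then has norm at most $c'\varepsilon S\le Cc'E$.

All terms other than $C_0S^2B$ have $\xi$-gradient $O(\sigma S)$. So $\|\nabla B\|\le C\sigma/(C_0S)$, and for large $C_0$,

$$\|\nabla B\|<\rho_0,\qquad C_0S^2\|\nabla B\|^2\le\sigma^2. \tag{5}$$

There are three cases.

- Outside $\{u<3,\ 0<t<L+1\}$ we have $\nabla B=2\xi$. Then (5) forces $u<1$ and $-1<t\le0$.
- On $\{u\le2,\ 0<t\le L\}$ we have $B=\rho^2$ and $\|\nabla B\|=2\rho$. Then (5) forces $u<1$.
- On the remaining set, the term containing $\Phi$ vanishes. By (4) and $\rho\le\|\xi\|$ we have $\dot B\ge0$. Hence $\dot g^{\rm new}_\theta\ge\Lambda E/2$, which is impossible.

Thus $u<1$ and $-1<t\le L$, and

$$\dot g^{\rm new}_\theta=\dot t\,(\Lambda E+\partial_t\Phi)+2C_0S^2\min\{t,0\}.$$

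For $t\le4$ we have $\Phi=-2\Lambda Et$, so this is at most $-\Lambda E/2$. Therefore $t>4$, and

$$\big|\Lambda E-H'W+\partial_tU-H\chi'(m)\,\partial_tm\big|\le Cc'E. \tag{6}$$

**Step 5: the clock has reached the end.** At a fixed time, each register enters $\Phi$ through at most one residual $r$, and $\Phi$ is nondecreasing in it. Lemma S1 gives

$$(\partial\Phi/\partial r)\sqrt r\le Cc'E. \tag{7}$$

We claim that $H|\chi'(m)|\le Cc'E$. We may assume $1<m<2$.

Suppose first that $t$ lies in phase $i$ with $\tau\in[1,2]$. Then $r_{i-1}<2$, so $U=\Gamma_i$. The $z$-gradient of $g_\theta^{\rm new}$ is
$$\big(1+2\chi'(2g_i/E+5)(r_i-\bar r)\big)\nabla g_i,$$
and the scalar factor is at least $1$. Property (c) of the given chain yields $g_i\le-2E$. So $\partial\Phi/\partial r_i\ge E$, and (7) gives $r_i\le1/2$. Consequently $r_{i-1}\ge1/2$.

At all other times, $m$ is locally a combination of at most two residuals with weights in $[0,1]$. In every case, then, some residual $r$ satisfies $r\,\partial m/\partial r\ge1/2$. Since $r\le\bar r$ and $\partial\Phi/\partial r\ge H|\chi'(m)|\,\partial m/\partial r$, the claim follows from (7).

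As $|\partial_tm|\le C$, inequality (6) now gives $|\Lambda E-H'W|\le\Lambda E/5$. So $H'>0$, $t\le t_*+1$ and $W\ge2/5$. Here $H\ge E$, so $|\chi'(m)|\le Cc'$. For small $c'$ this excludes $W\in[2/5,9/10]$. Thus $W>9/10$. It follows that $H'<2\Lambda E$, and so $t>t_*$.

**Step 6: the values.** Unless $t>4J+4$ and $W>0$, we have $g_\theta^{\rm new}\ge-C_1JE$, with $C_1$ independent of $C_0$ and $C_2$. Put $E^{\rm new}=C_1JE$. Then $g^{\rm new}_\theta<-E^{\rm new}$ forces $r_J<2$, which determines $\theta$.

At the point considered in Steps 4 and 5, $U$ vanishes, so $\|\nabla P(z)\|\le c'\varepsilon$. Property (b) gives $\|z\|\le C\sigma$ and $P(z)\le C\sigma^2$. By Lemma S1 and (5), the second and third terms of $P^{\rm new}$ are each at most $\sigma^2$. Therefore

$$g^{\rm new}_\theta\le C\sigma^2+\Lambda E(t_*+1)-1.8\,\Lambda Et_*,$$

with $C$ independent of $C_2$. Since $\sigma^2\le JE$, this is at most $-2E^{\rm new}$ for large $C_2$. This proves (c). ∎

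### S4. Proof of Lemma 4.9

Pad the chain to dimension $d-1$ by adding the squared norm of the new coordinates to $P$. By (a) and (b), there are constants $R_0\ge1$ and $C_*$ such that the radial derivative of $g_\theta$ is at least $1$ for $\|y\|\ge R_0$, and $g_\theta\le C_*-1$ for $\|y\|\le2R_0$.

For $x=(x_0,x')$ on the unit sphere, put $y=4R_0x'$ and $\omega=\chi(4\|x'\|)$. Define

$$\hat P=\operatorname{sign}(x_0)\big[\omega\,(P(y)-C_*)-(1-\omega)|x_0|\big],\qquad\hat\varphi=\operatorname{sign}(x_0)\,\omega\,\varphi(y).$$

For $\|x'\|\ge1/2$ these equal $-x_0$ and $0$, so the sign causes no singularity. On each of the two remaining caps, $x'$ is a chart of bounded distortion. Mixtures are bounded by $C\sigma$, so the cutoff preserves the required derivative bounds.

For $\|x'\|\ge1/2$, the gradient of $\hat g_\theta$ has norm at least $1/2$. For $1/4\le\|x'\|\le1/2$, the derivative of $\operatorname{sign}(x_0)\hat g_\theta$ with respect to $\|x'\|$ is

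$$4R_0\,\omega\,\partial_{\rm rad}g_\theta+4\chi'(4\|x'\|)\,(g_\theta-C_*+|x_0|)+(1-\omega)\frac{\|x'\|}{|x_0|}\ \ge\ \frac14.$$

A point with gradient at most $c\varepsilon$ therefore has $\|x'\|<1/4$ and $\|\nabla g_\theta(y)\|\le Cc\varepsilon$. By (c), it determines $\theta$.

Finally, compose every function with the map that sends $X\in\mathrm{St}(d,p)$ to its first column $x=X\mathbf e_1$. If $G\perp x$ is the spherical gradient, the Stiefel gradient is

$$G\mathbf e_1^\top-\tfrac12\big(XX^\top G\mathbf e_1^\top+xG^\top X\big).$$

Its squared norm is $\|G\|^2-\frac12\|X^\top G\|^2\in[\frac12\|G\|^2,\|G\|^2]$. Since $X$ has operator norm $1$, the Lipschitz bounds remain absolute. ∎

### S5. Proof of Lemma 4.10

By averaging, we may assume the protocol is deterministic. Put $t_j=j\lceil N/(8k)\rceil$, and pad the protocol to $t_T$ rounds. Its transcript has at most $B:=2Tnb$ bits.

Draw masks and bits at all words, including the planted ones. Let $\mathsf P_j$ be the experiment in which only the prefixes of $\theta$ of length less than $j$ are planted. The tables in $\mathsf P_j$ depend on $\theta$ only through $\theta_{\le j}$. The true experiment is $\mathsf P_{T+1}$.

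Let $\epsilon_j$ be the total variation distance between the laws of
$$(\theta,\ \text{all masks},\ \text{the transcript of the first }t_j\text{ rounds})$$
under $\mathsf P_j$ and $\mathsf P_{j+1}$. Clearly $\epsilon_0=0$. We prove

$$\epsilon_j\le\epsilon_{j-1}+\frac1{40T}\qquad(1\le j\le T). \tag{8}$$

This suffices. On the first $t_{T-1}$ rounds, $\mathsf P_{T+1}$ is then within $1/20$ of $\mathsf P_{T-1}$, under which $\theta_T$ is independent of the transcript.

We use the rectangle property throughout. Given $\theta$ and the masks, the clients' tables are independent. The probability of a transcript is the product, over clients, of the probability that the client's table is consistent with its own messages.

**Step 1: no client can predict $\theta_j$.** The *view* of a paired client consists of:

- $\theta_{<j}$, $\theta_{j+1}$ and all masks;
- its own share of $\theta_j$;
- the first $t_j-1$ rounds, and its own message in round $t_j$, if any.

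Define an experiment $\mathsf Q$ as follows. Run $\mathsf P_{j-1}$ for $t_{j-1}$ rounds. Then draw each message from its conditional law under $\mathsf P_j$, given $\theta$, the masks and the past. A client whose past messages have conditional probability zero sends zeros. Up to round $t_j$, $\mathsf Q$ is within $\epsilon_{j-1}$ of $\mathsf P_j$.

By the rectangle property, each of these later messages depends on $\theta_j$ only through its sender's share. At most $N/8-1$ clients speak in rounds $t_{j-1}+1,\dots,t_j-1$. So the $\mathsf Q$-probability of a fixed view depends on $\theta_j$ through at most $N/8$ shares, whose indices are determined by the view. Given the view, each value of $\theta_j$ thus has $\mathsf Q$-probability at most $q^{N/8}/M=M^{-3/4}$.

**Step 2: few entries affect the transcript.** Fix a paired client $i$, with index $\beta$. For $u\in\Sigma$, let $v=\theta_{<j}u$. For an entry $x$, let $L_i^u(x)$ be the probability, over the client's bits, that its $\mathsf P_j$-table, with the entry at $v$ replaced by $x$, is consistent with its messages up to round $t_j$. This is a function of its view. It does not involve the pair's mask $(a_v,\nu_v)$ at $v$.

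Put $\eta=1/(100nKT)$. Call $u$ *sensitive* for $i$ if, for some $a\in\{a_v,\theta_{j+1}[\beta]\}$ and some $0\le\nu<K$, the ratio

$$L_i^u(a,\nu+1)\,/\,L_i^u(a,\nu) \tag{9}$$

is undefined or lies outside $[e^{-\eta},e^\eta]$. The set of sensitive symbols is determined by the view.

To bound its size, work under $\mathsf P_j$ and condition on $\theta_{\le j}$. Let $\Pi_{x,x'}$ be the joint law of the transcript and all other masks when the pair's entries at $v$ are forced to be $x,x'$. Let $\bar\Pi_{a,\nu}$ be the mean of the four laws $\Pi_{(a,\nu+\omega),(a,\nu+\omega')}$. Put

$$V_u(a)=\sum_{\nu=0}^{K-1}\sum_{\omega,\omega'}\mathrm{TV}\big(\Pi_{(a,\nu+\omega),(a,\nu+\omega')},\ \bar\Pi_{a,\nu}\big).$$

Given the masks, the pair's bits at the $M$ words $\theta_{<j}u$ are independent. Their conditional mutual informations with the transcript therefore sum to at most $B$. For uniform $u$ and $a$, the inequalities of Pinsker and Jensen give

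$$\mathbb E\,V_u(a)\le4K\sqrt{B/M}. \tag{10}$$

Every law in the definition of $V_u(a)$ is within $V_u(a)$ of $\Pi_{0,0}$. This follows from the triangle inequality along the path
$$\Pi_{0,0},\quad\bar\Pi_{a,0},\quad\Pi_{(a,1),(a,1)},\quad\bar\Pi_{a,1},\quad\dots$$

If $i$ is the first client of its pair, then (9) is the likelihood ratio of $\Pi_{(a,\nu+1),(a,\nu)}$ to $\Pi_{(a,\nu),(a,\nu)}$. The case of the second client is symmetric. These two laws are within $V_u(a)$ of each other. By Markov's inequality, (9) falls outside the required interval with probability at most $4V_u(a)/\eta$ under the latter law. Under $\Pi_{0,0}$ it is undefined or outside the interval with probability at most $5V_u(a)/\eta$.

Take a union bound over $\nu$ and the two values of $a$, and then pass from $\Pi_{0,0}$ to the actual law $\bar\Pi_{a_v,\nu_v}$. The probability that $u$ is sensitive is at most

$$V_u(a_v)+\frac{5K}\eta\Big(V_u(a_v)+V_u(\theta_{j+1}[\beta])\Big).$$

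Both arguments are uniform on $\mathbb F_q$. By (10), the expected number of sensitive symbols is at most $44K^2\sqrt{BM}/\eta$. This number exceeds $M^{5/8}$ with $\mathsf P_j$-probability at most $44K^2\sqrt B\,M^{-1/8}/\eta$.

**Step 3: planting the next word.** Consider the event that some client has at most $M^{5/8}$ sensitive symbols and that $\theta_j$ is one of them. By Step 1, its $\mathsf Q$-probability is at most $nM^{-1/8}$. Passing to $\mathsf P_j$ adds at most $\epsilon_{j-1}$. With Step 2,

$$\mathsf P_j(\theta_j\text{ is sensitive for some client})\le\epsilon_{j-1}+\frac{45nK^2\sqrt B}{\eta M^{1/8}}\le\epsilon_{j-1}+\frac1{200T},$$

where the last inequality uses the hypothesis on $M$.

Let $x_i^*$ be the planted entry of client $i$ at $v=\theta_{\le j}$. The likelihood ratio of $\mathsf P_{j+1}$ to $\mathsf P_j$ is

$$\prod_i\frac{L_i^{\theta_j}(x_i^*)}{\frac12\big(L_i^{\theta_j}(a_v,\nu_v)+L_i^{\theta_j}(a_v,\nu_v+1)\big)},$$

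where each factor uses the mask of that client's pair. If $\theta_j$ is sensitive for no client, then each numerator and denominator is within a factor $e^{K\eta}$ of $L_i^{\theta_j}(0)$. The product is then at least $1-2nK\eta=1-1/(50T)$.

Total variation is the $\mathsf P_j$-expectation of the positive part of one minus this ratio. This proves (8). ∎

### S6. Proof of Theorem 4.4

The function $f_1-F$ oscillates by at most $\sigma D$, so $F(x_0)-\min F\le2\sigma D$.

Put $s_t=x_{t+1}-x_t$, $e_t=G_t-\operatorname{grad}F(x_t)$ and $Z=\sum_t\mathbb E\|s_t\|^2$. Round each transmitted gradient or gradient difference to accuracy $\eta/Q$. The accumulated rounding error between restarts is then at most $\eta$.

Between restarts, the rest of $e_t$ is a martingale. Its initial variance is at most $\eta^2$, and its increments have conditional variance at most $\delta^2\|s_{t-1}\|^2/Q$. Hence

$$\sum_t\mathbb E\|e_t\|^2\le4I\eta^2+2\delta^2Z. \tag{11}$$

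Apply (1) to $f_i-F$. The first condition on $x_{t+1}$ gives

$$F(x_{t+1})-F(x_t)\le-\tfrac78\lambda\|s_t\|^2+\|e_t\|\|s_t\|+\frac{\eta^2}\lambda\le-\tfrac58\lambda\|s_t\|^2+\frac{\|e_t\|^2+\eta^2}\lambda.$$

Sum over $t$, and use (11) and $2\delta^2\le\lambda^2/8$. This yields $\lambda^2Z\le4\lambda\sigma D+10I\eta^2$.

The second condition on $x_{t+1}$ gives
$$\|\operatorname{grad}F(x_{t+1})\|\le\eta+\|e_t\|+(\delta+2\lambda)\|s_t\|.$$
Therefore $\mathbb E\|\operatorname{grad}F(\hat x)\|^2\le C(\lambda\sigma D/I+\eta^2)$.

Take $\eta=c\varepsilon$ and $I=\lceil C\kappa^2D\delta\sigma/\varepsilon^2\rceil\ge Q$. The number of rounds is at most

$$1+I\big(1+\lceil Q/k\rceil\big)+\lceil I/Q\rceil\lceil N_0/k\rceil\le CI(1+Q/k)\le C\kappa^2D\,\mathcal R.$$

Finally, consider the message length on the Stiefel manifold. Each $f_i$ has a critical point, so $\|\operatorname{grad}f_i\|\le\ell D$. After division by $\varepsilon$, all transmitted gradients and the Lipschitz constants of $\operatorname{grad}m_t$ are bounded by a polynomial in $\ell/\varepsilon$, with coefficients depending on $p$. Exact local minimizers, rounded to a net of polynomially small mesh, therefore meet the stated tolerances. Points of this net and the rounded gradients take $O_p(d\log(d\ell/\varepsilon))$ bits. ∎
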